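\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\mult}{\mathrm{m}}
\newcommand{\lat}{\mathrm{lat}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{\bf Point Process Partial Least Squares: Minimax Prediction from the Observed Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar outcome often has to be predicted from a pattern of events. Point process partial least squares ($P^3LS$), due to Namdari, Krafty and Manatunga, regresses the outcome on the latent log-intensity of a log-Gaussian Cox process. Their consistency theorem concerns a predictor that is given the latent log-intensity of the new subject. We modify the procedure so that it uses only observed events, and we determine the minimax rate of prediction, with no logarithmic gap. If the events lie in $[0,1]^d$ and the covariance operator is smoothing of order $\alpha$, the excess risk over the best possible predictor is of order $n^{-2\alpha/(2\alpha+d)}$. The expected number of events per subject stays bounded, and neither the baseline intensity nor the coefficient function has to be smooth. A hold-out rule attains the rate without knowledge of $\alpha$. For prediction from the latent log-intensity we obtain the slower rate $n^{-\alpha/(2\alpha+d)}$, and we show that it is optimal on classes that contain the Mat\'ern models. The main tool is a proof that the optimal predictor is a Lipschitz function of the covariance in operator norm.
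\end{abstract}

\noindent{\it Keywords:} Partial least squares; Log-Gaussian Cox process; Functional linear model; Minimax rate; Empirical Bayes.

\section{Introduction}\label{sec:intro}

Partial least squares (PLS) goes back to \citet{wold}. It regresses a response on a few directions that are chosen with the help of the response. \citet{dh} developed its theory for fully observed curves, and \citet{zl} adapted it to sparsely observed ones. Its connection with conjugate gradients has led to optimal or nearly optimal rates for fully observed predictors \citep{bk,bct}.

When the predictor is a point process, the curve of interest is a random intensity that is seen only through the events it generates. Principal component methods for such data are given by \citet{wmz} and \citet{xu}, and classification is studied by \citet{bcp}. \citet{nkm}, motivated by the prediction of kidney obstruction from photon detection times, proposed a linear model for a scalar response in the log-intensity $X$ of a log-Gaussian Cox process \citep{msw}. They fit it by a procedure called $P^3LS$, and their Theorem~1 asserts predictive consistency.

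That theorem leaves three problems open. First, its predictor is a function of the log-intensity $X_0$ of the new subject, whereas only the events $\Phi_0$ are observed. Second, its bounds involve the smallest eigenvalue of a Hankel matrix and an unspecified approximation error, so they give no explicit rate. Third, Step~II of its proof requires consistent estimates of the individual log-intensities, and these do not exist when the law of the process is fixed and nondegenerate. Indeed, the law of $X_1$ given $\Phi_1,\dots,\Phi_n$ is its law given $\Phi_1$, which is equivalent to its Gaussian prior and does not depend on $n$.

This article resolves the three problems for a modified procedure. We keep the model and the Krylov space of $P^3LS$, estimate the cross-covariance directly from the events, and replace $X_0$ by an estimated posterior mean. The resulting predictor approaches $\E(Y_0\mid\Phi_0)$ at the rate $n^{-2\alpha/(2\alpha+d)}$, and no predictor does better. This is the rate of a regression in $d$ variables, although $\E(Y_0\mid\Phi_0)$ depends nonlinearly on a covariance function of $2d$ variables and on a baseline intensity that is merely measurable and bounded away from zero and infinity. The result holds for every $d$, so it also covers the space-time extension raised by \citet{nkm}.

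The closest minimax theory is that of \citet{yy}, for curves measured with additive noise at exogenous times. Their loss measures prediction from the latent curve, and our Theorem~\ref{thm:latent} is a point process counterpart of their sparse-design rate. Theorem~\ref{thm:main} concerns a different loss and gives a faster rate. Prediction through conditional expectations of a latent curve is due to \citet{ymw} in the sparse functional setting. \citet{hmw} showed that integrating a covariance estimate in one argument can restore univariate rates; see also \citet{shirota}. What we add is a proof that the nonlinear posterior mean of a log-Gaussian Cox process has this property, together with a covariance estimator that has the required accuracy in operator norm.

Section~\ref{sec:method} gives the model, the procedure and the theorems. Section~\ref{sec:examples} works out the rates for standard covariance models, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Materials.

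\section{Methodology}\label{sec:method}

Let $\I=[0,1]^d$, and let $|s-t|$ denote the maximum norm on $\I$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the usual inner product and norm of $L^2$. A kernel on $\I^2$ is identified with its integral operator, whose norm is $\|\cdot\|_\op$. Exponentials and logarithms of kernels are always pointwise.

Let $X=\mu+\Xi$, where $\Xi$ is a centered Gaussian process with covariance $K$. Given $X$, let $\Phi$ be a Poisson process on $\I$ with intensity $\lambda=e^X$, and let $N=|\Phi|$ be its number of events. The response is
\begin{equation}\label{eq:model}
Y=a+\int_\I b(t)X(t)\,dt+\epsilon .
\end{equation}
Let $(X_i,\Phi_i,Y_i)$, $0\le i\le n$, be independent copies of $(X,\Phi,Y)$. We observe $(\Phi_i,Y_i)$ for $1\le i\le n$, and we wish to predict $Y_0$ from $\Phi_0$. Put
\[
\rho=\E\lambda,\quad \nu(dt)=\rho(t)\,dt,\quad W(t)=e^{\Xi(t)-K(t,t)/2},\quad G=e^K,\quad g=Kb .
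\]
Then $\lambda=\rho W$. If $\E(\epsilon\mid X)=0$, the Gaussian moment generating function gives
\begin{equation}\label{eq:moments}
\E\{W(s)W(t)\}=G(s,t),\qquad \E\{(Y-\E Y)W(t)\}=g(t).
\end{equation}
The first identity underlies the covariance estimators of \citet{xu} and \citet{nkm}. The second says that $\E Y+g(t)$ is the mean response of subjects with an event at $t$. It is an instance of the Palm shift of \citet{cmw}.

Fix an integer $r\ge1$. For $l\ge0$, divide $\I$ into $2^{ld}$ equal cubes. Let $\mathbb V_l$ be the space of functions that are polynomials of total degree at most $r$ on each cube, and let $P_l$ be the orthogonal projection onto $\mathbb V_l$. Let $\cK(\gamma,L)$ be the set of covariance functions $K'$ on $\I^2$ with
\[
K'(t,t)\le L,\qquad K'(s,s)+K'(t,t)-2K'(s,t)\le L|s-t|^{2\gamma}.
\]
For $0<\gamma\le1$, $\gamma\le\alpha<r+1$ and $L\ge2$, let $\cP=\cP(r,\alpha,\gamma,L)$ be the class of models that satisfy the following conditions.
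\begin{itemize}
\item[(A1)] $\rho$ is measurable and $L^{-1}\le\rho\le L$.
\item[(A2)] $K\in\cK:=\cK(\gamma,L)$.
\item[(A3)] $\|(I-P_l)K\|_\op\le L2^{-l\alpha}$ for all $l\ge0$.
\item[(A4)] $\|b\|\le L$, $\E(\epsilon\mid X,\Phi)=0$ and $\E(\epsilon^2\mid X,\Phi)\le L$.
\end{itemize}
The exponent $\gamma$ may be arbitrarily small and does not enter the rates. Condition (A3) says that $K$ maps $L^2$ to functions of smoothness $\alpha$. For $\alpha=\gamma$ it follows from (A2), because (A2) gives $|K(s,t)-K(s',t)|\le L|s-s'|^\gamma$. No lower bounds on the eigenvalues of $K$ or on their gaps are imposed.

\subsection{Estimation Procedure}

Take three disjoint groups $\cD_1,\cD_2,\cD_3$ of $n_1=\lfloor n/3\rfloor$ training subjects each. A bar denotes an average over $\cD_1$. The third group is used only for tuning.

\subsubsection{Estimation of the Covariance Functions}

Choose a level $j$ and put $J=\dim\mathbb V_j$. Let $\phi:\I\to\mathbb R^J$ list an orthonormal basis of $\mathbb V_j$ in which every function is supported on one cube. Define
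\[
\hat M=\frac1{n_1}\sum_{i\in\cD_1}\sum_{x\in\Phi_i}\phi(x)\phi(x)^\top,\qquad
\hat S=\frac1{n_1}\sum_{i\in\cD_1}\sum_{\substack{x,y\in\Phi_i\\x\ne y}}\phi(x)\phi(y)^\top,
\]
\[
\hat c=\frac1{n_1}\sum_{i\in\cD_1}(Y_i-\bar Y)\sum_{x\in\Phi_i}\phi(x).
\]
Obtain $\tilde M$ from $\hat M$ by moving each eigenvalue to the nearest point of $[L^{-1},L]$. In view of \eqref{eq:moments}, we estimate $g$ and $G$ by
\[
\hat g(t)=\phi(t)^\top\tilde M^{-1}\hat c,\qquad
\hat G(s,t)=\phi(s)^\top\tilde M^{-1}\hat S\tilde M^{-1}\phi(t).
\]
Let $\cG=\{G'\in\cK(\gamma,L(L+1)e^L):G'\ge e^{-L}\text{ pointwise}\}$, and set
\begin{equation}\label{eq:Khat}
\tilde G\in\argmin_{G'\in\cG}\|G'-\hat G\|_\op,\qquad
\hat K\in\argmin_{K'\in\cK}\|K'-\log\tilde G\|_\op .
\end{equation}
Both problems are convex. The sets $\cG$ and $\cK$ are compact in the uniform norm, so measurable minimizers exist.

\subsubsection{Estimation of the Intensity Functions}

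We estimate $\nu$, without smoothing, by $\hat\nu=n_1^{-1}\sum_{i\in\cD_2}\sum_{x\in\Phi_i}\delta_x$. For a covariance $K'\in\cK$, a finite measure $\nu'$ and a finite pattern $\Phi$, define the posterior expectation under $(K',\nu')$ by
\begin{equation}\label{eq:posterior}
\Pi_\Phi(F)=\frac{\E_{K'}\bigl[F\prod_{x\in\Phi}W(x)\,e^{-\int W\,d\nu'}\bigr]}{\E_{K'}\bigl[\prod_{x\in\Phi}W(x)\,e^{-\int W\,d\nu'}\bigr]} .
\end{equation}
Here $\Xi$ has covariance $K'$ and $W(t)=e^{\Xi(t)-K'(t,t)/2}$. When $(K',\nu')=(K,\nu)$, Bayes' formula identifies $\Pi_\Phi$ with conditional expectation given $\Phi$. We estimate the centered log-intensity of the new subject by $\hat\Xi_0(t)=\Pi_{\Phi_0}\{\Xi(t)\}$, computed under $(\hat K,\hat\nu)$. The log-intensities of the training subjects are never estimated.

\subsubsection{Estimation of the Coefficient Function $b$}

The first $p$ PLS basis functions span $\mathbb H_p=\mathrm{span}\{\hat g,\hat K\hat g,\dots,\hat K^{p-1}\hat g\}$ \citep{dh}. We fit their coefficients by the residual criterion used by \citet{bct}. For $0<R\le\infty$, let
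\begin{equation}\label{eq:bhat}
\hat b_p\in\argmin\bigl\{\|\hat K\beta-\hat g\|:\ \beta\in\mathbb H_p,\ \|\beta\|\le R\bigr\},
\end{equation}
where we take the minimizer of least norm. The choice $R=\infty$ is unconstrained PLS.

\subsection{Prediction}

Let $T=\log n$, and let $[x]_T$ be the point of $[-T,T]$ nearest to $x$. Our predictor is
\begin{equation}\label{eq:pred}
\hat Y_0=\bar Y+\Bigl[\int_\I\hat b_p(t)\,\hat\Xi_0(t)\,dt\Bigr]_T .
\end{equation}
The best predictor from the events is $m(\Phi_0)=\E(Y_0\mid\Phi_0)$. For any function $\check Y_0$ of the training data and $\Phi_0$, the excess risk is
\[
\cR(\check Y_0)=\E(Y_0-\check Y_0)^2-\E\{Y_0-m(\Phi_0)\}^2=\E\{\check Y_0-m(\Phi_0)\}^2 .
\]

A version with no unknown inputs is obtained as follows. Take $R=\infty$ and $p=2\lceil n^{1/9}\rceil$. Compute \eqref{eq:pred} with $(r,\gamma,L)=(k,1/k,k)$, for all integers $2\le k\le\log n$ and $0\le j\le\lceil d^{-1}\log_2n\rceil$. Let $\hat Y_0^{\rm ad}$ be the candidate with the smallest sum of squared prediction errors on $\cD_3$.

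\begin{theorem}\label{thm:main}
There are constants $0<c<C<\infty$, depending only on $(d,r,\alpha,\gamma,L)$, such that the following hold for all sufficiently large $n$.
\begin{itemize}
\item[(a)] Let $j=\lceil(2\alpha+d)^{-1}\log_2n\rceil$. For every $p\ge2\lceil n^{1/9}\rceil$ and every $R\in[3L,\infty]$,
\[
\sup_{\cP}\cR(\hat Y_0)\le Cn^{-2\alpha/(2\alpha+d)} .
\]
\item[(b)] The same bound holds for $\hat Y_0^{\rm ad}$.
\item[(c)] Every predictor $\check Y_0$ satisfies $\sup_\cP\cR(\check Y_0)\ge cn^{-2\alpha/(2\alpha+d)}$. This remains true on the subclass where $a=0$, $\mu=0$, $b=1$ and $\epsilon$ is standard normal.
\end{itemize}
\end{theorem}

Part (a) puts no upper limit on the number of components. By contrast, the conditions of \citet{nkm} force $p=O(\log n/\log\log n)$. To see this, let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $K$. Evaluate the quadratic form of their Hankel matrix at the coefficients of $\prod_{i<p}(x-\theta_i)$. This bounds its smallest eigenvalue by $\theta_1^3\|b\|^2\prod_{i<p}\theta_i^2$, where $\theta_i\le\mathrm{tr}(K)/i$. Their conditions require that eigenvalue to exceed $n^{-1/2}$.

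The predictor in their theorem has the form
\[
\hat Y_0^{\lat}=\bar Y+\int_\I\{X_0(t)-\bar X(t)\}\,\check b(t)\,dt,
\]
where $\check b$ is computed from the observed training data. Its squared error cannot fall below the noise variance, so we measure it by $\cR_\lat(\check b)=\E(Y_0-\hat Y_0^\lat)^2-\E\epsilon_0^2$.

\begin{theorem}\label{thm:latent}
With constants as in Theorem~\ref{thm:main}, the following hold for all sufficiently large $n$.
\begin{itemize}
\item[(a)] For $j$ and $p$ as in Theorem~\ref{thm:main}(a) and $R=3L$, we have $\sup_\cP\cR_\lat(\hat b_p)\le Cn^{-\alpha/(2\alpha+d)}$.
\item[(b)] If $\alpha\ge d+2\gamma$, every estimator $\check b$ satisfies $\sup_\cP\cR_\lat(\check b)\ge cn^{-\alpha/(2\alpha+d)}$.
\end{itemize}
\end{theorem}

The rate in Theorem~\ref{thm:main} is the square of the rate in Theorem~\ref{thm:latent}. To see why, write $w(t)=\Pi_\Phi\{W(t)\}$ under $(K',\nu')$, and define
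\begin{equation}\label{eq:Z}
Z_{K',\nu'}(f;\Phi)=\sum_{x\in\Phi}f(x)-\int fw\,d\nu' .
\end{equation}
Proposition~\ref{prop:post}(i), an analogue of Tweedie's formula \citep{efron}, gives
\begin{equation}\label{eq:bayes}
m(\Phi_0)=\E Y+Z_{K,\nu}(g;\Phi_0),\qquad
\langle\hat b_p,\hat\Xi_0\rangle=Z_{\hat K,\hat\nu}(\hat K\hat b_p;\Phi_0).
\end{equation}
Thus prediction from events depends on $b$ only through $g=Kb$, and it does not suffer from the ill-posed inversion of $K$. The main work is to control how $Z$ depends on $K$ and $\nu$.

\section{Examples}\label{sec:examples}

In each example we assume (A1) and (A4), and we take $r$ and $L$ large enough.

{\it Lipschitz paths.} \citet{nkm} assume that $d=1$ and that $X$ has Lipschitz paths. Then $\rho$ is continuous and positive, so (A1) is automatic, and (A2) and (A3) hold with $\alpha=\gamma=1$. The excess risk of prediction from events is $O(n^{-2/3})$. For the latent predictor it is $O(n^{-1/3})$.

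{\it H\"older covariances.} Suppose that the functions $K(\cdot,t)$ lie in a fixed H\"older ball of order $\alpha>0$. Taylor's theorem gives (A3), and (A2) holds with $\gamma=\min(\alpha,1)/2$. The excess risk is $O(n^{-2\alpha/(2\alpha+d)})$. This is faster than the usual rate $n^{-2\alpha/(2\alpha+2d)}$ for smoothing a function of $2d$ variables.

{\it Mat\'ern fields.} A Mat\'ern covariance of smoothness $\kappa$ has spectral density of order $(1+|\xi|^2)^{-\kappa-d/2}$. It therefore maps $L^2$ boundedly into the Sobolev space of order $\alpha=2\kappa+d$, which gives (A3). Condition (A2) holds for every $\gamma<\min(\kappa,1)$, so $\alpha\ge d+2\gamma$ and both theorems are sharp on the corresponding class. For the Ornstein--Uhlenbeck process the two rates are $n^{-4/5}$ and $n^{-2/5}$.

\section{Discussion}\label{sec:discussion}

For the linear model with a log-Gaussian Cox predictor, the best predictor from the events can be learned at the rate of a $d$-variate regression. A PLS fit with $2\lceil n^{1/9}\rceil$ components attains this rate for every smoothness and dimension. The theorems apply to the procedure of Section~\ref{sec:method}; we make no claim about the original algorithm.

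Several questions remain. The constants depend on $L$, so the results do not describe what happens when the expected count grows with $n$. For $\alpha<d+2\gamma$ we have not shown that the rate in Theorem~\ref{thm:latent} is optimal, although Theorem~\ref{thm:main} is sharp there. The projections \eqref{eq:Khat} and the posterior mean must be approximated in practice, and we have not studied the resulting numerical error. Finally, the identities \eqref{eq:moments} and \eqref{eq:bayes} rely on Gaussianity.

\newpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\noindent Appendix~\ref{app:upper} proves the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:latent}. Appendix~\ref{app:lower} proves the lower bounds.

\section{Asymptotic Analysis}\label{app:upper}

Throughout, the model belongs to $\cP$. The constant $C$ depends only on $(d,r,\alpha,\gamma,L)$ and may change from line to line, and $B(k)$ stands for a bound of the form $C(1+k)^C$. For vectors, $|\cdot|$ is the Euclidean norm. Put $\delta=n^{-\alpha/(2\alpha+d)}$ and take $j$ as in Theorem~\ref{thm:main}(a). Then
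\[
2^{-j\alpha}\le\delta,\qquad J\asymp n\delta^2=n^{d/(2\alpha+d)},\qquad \sup_t|\phi(t)|^2\le CJ .
\]
By Mercer's theorem, every $K'\in\cK(\gamma,L')$ can be written with a map $\mathbf e:\I\to\ell^2$ as
\begin{equation}\label{eq:feature}
K'(s,t)=\mathbf e(s)\cdot\mathbf e(t),\qquad|\mathbf e(t)|^2\le L',\qquad|\mathbf e(s)-\mathbf e(t)|^2\le L'|s-t|^{2\gamma}.
\end{equation}
By (A2), Dudley's bound and the Borell--TIS inequality \citep{at}, $\Xi$ has a continuous version and $\sup|\Xi|$ has a sub-Gaussian tail, uniformly over $\cP$. Hence
\begin{equation}\label{eq:tails}
\E\|\lambda\|_\infty^q+\E N^q\le C_q\qquad\text{for every }q\ge1 .
\end{equation}
The Mecke formula \citep[Chapter 4]{lp}, applied given $\lambda$, states that for $F\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{x\in\Phi}F(x,\Phi-x)=\E\int F(x,\Phi)\lambda(x)\,dx .
\end{equation}
Here $\Phi\pm x$ is $\Phi$ with one point added or removed. By the Cauchy--Schwarz inequality, \eqref{eq:mecke} and \eqref{eq:tails}, a vector-valued function $f$ and a kernel $F$ satisfy
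\begin{align}
\E\Bigl|\sum_{x\in\Phi}f(x)\Bigr|^2&\le\E\bigl[(N+1)\|\lambda\|_\infty\bigr]\|f\|^2\le C\|f\|^2,\label{eq:one}\\
\E\Bigl\{\sum_{x\ne y\in\Phi}F(x,y)\Bigr\}^2&\le\E\bigl[(N+2)^2\|\lambda\|_\infty^2\bigr]\|F\|^2\le C\|F\|^2.\label{eq:two}
\end{align}
In particular,
\begin{equation}\label{eq:emp}
\E\Bigl|\int f\,d(\hat\nu-\nu)\Bigr|^2\le C\|f\|^2/n .
\end{equation}

The argument has six steps:
\begin{itemize}
\item[I.] convergence of $\hat g$ to $g$, and of $\hat K$ to $K$ in operator norm;
\item[II.] convergence of $\hat K\hat b_p$ to $g$;
\item[III.] bounds on the posterior that hold for every pattern;
\item[IV.] stability of $Z$ in the covariance;
\item[V.] stability of $Z$ in the mean measure;
\item[VI.] convergence of the predictors.
\end{itemize}

\subsection*{I. Convergence rates of $\hat g$ and $\hat K$}

We first transfer operator norm bounds between $K$ and $e^K$. Write $A\circ H$ for the pointwise product of kernels. For a bounded kernel $A$, let $\|A\|_\mult$ be the smallest constant such that $\|A\circ H\|_\op\le\|A\|_\mult\|H\|_\op$ for all $H\in L^2(\I^2)$. This norm is submultiplicative for pointwise products, so $\|e^A\|_\mult\le e^{\|A\|_\mult}$. We use Schur's bound
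\begin{equation}\label{eq:schur}
\|A\|_\mult\le\sup_s|\mathbf a(s)|\,\sup_t|\mathbf c(t)|\qquad\text{if }A(s,t)=\mathbf a(s)\cdot\mathbf c(t).
\end{equation}
It follows by applying Cauchy--Schwarz to $\langle f_1,(A\circ H)f_2\rangle=\sum_k\langle\mathbf a_kf_1,H(\mathbf c_kf_2)\rangle$.

\begin{proposition}\label{prop:link}
(i) $G\in\cG$. (ii) For $G_0,G_1\in\cG$, $\|\log G_1-\log G_0\|_\op\le C\|G_1-G_0\|_\op$. (iii) $\|(I-P_j)G\|_\op\le C2^{-j\alpha}$.
\end{proposition}

\begin{proof}
(i) By \eqref{eq:moments}, $G$ is positive semidefinite, and $e^{-L}\le G\le e^L$. Let $\eta^2=\E\{\Xi(s)-\Xi(t)\}^2$, so that $|K(s,s)-K(t,t)|\le2\sqrt L\eta$. The quantity $G(s,s)+G(t,t)-2G(s,t)$ equals
\[
\bigl(e^{K(s,s)/2}-e^{K(t,t)/2}\bigr)^2+2\bigl(e^{K(s,t)+\eta^2/2}-e^{K(s,t)}\bigr)\le(L+1)e^L\eta^2 .
\]

(ii) We localize as in Wiener's lemma. Put $G_u=(1-u)G_0+uG_1\in\cG$. Since
\[
\log G_1-\log G_0=\int_0^1(1/G_u)\circ(G_1-G_0)\,du,
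\]
it suffices to bound $\|1/G_u\|_\mult$. Represent $G_u$ as in \eqref{eq:feature}, with $L'=L(L+1)e^L$. Partition $\I$ into cubes of a fixed side $h_0$ such that $2L'h_0^\gamma\le e^{-L}/2$. Take two cubes $Q,Q'$ and points $s_0\in Q$, $t_0\in Q'$. On $Q\times Q'$ we have $G_u=c_0+A$, where $c_0=G_u(s_0,t_0)\ge e^{-L}$ and
\[
A(s,t)=\{\mathbf e(s)-\mathbf e(s_0)\}\cdot\mathbf e(t)+\mathbf e(s_0)\cdot\{\mathbf e(t)-\mathbf e(t_0)\}.
\]
By \eqref{eq:schur}, $\|1_{Q\times Q'}\circ A\|_\mult\le c_0/2$, and also $|A|\le c_0/2$ on $Q\times Q'$. The geometric series gives $\|1_{Q\times Q'}/G_u\|_\mult\le2e^L$. Now sum over the $h_0^{-2d}$ pairs of cubes.

(iii) We use the telescoping decomposition of \citet{meyer}. Let $A_{-1}=0$, and for $l\ge0$ put
\[
A_l=P_lK,\qquad H_l=A_l-A_{l-1},\qquad U_l=\int_0^1e^{A_{l-1}+uH_l}\,du .
\]
Since $A_l\to K$ uniformly, $G=1+\sum_{l\ge0}U_l\circ H_l$. Let $\partial^\beta$ denote a derivative in the first argument, of order $|\beta|\le r+1$, taken within the cubes of level $l$. By (A3) and the inverse inequality for polynomials,
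\[
\|\partial^\beta H_l\|_\op\le C2^{l|\beta|}\|H_l\|_\op\le C2^{l(|\beta|-\alpha)} .
\]
Next, represent $K$ as in \eqref{eq:feature}. Then $A_l(s,t)=(P_l\mathbf e)(s)\cdot\mathbf e(t)$, and scaling gives $|\partial^\beta P_l\mathbf e|\le C2^{l|\beta|}$. So $\|\partial^\beta A_l\|_\mult\le C2^{l|\beta|}$ by \eqref{eq:schur}. The chain rule and submultiplicativity give $\|\partial^\beta U_l\|_\mult\le C2^{l|\beta|}$. By the Leibniz rule,
\[
\|\partial^\beta(U_l\circ H_l)\|_\op\le C2^{l(|\beta|-\alpha)} .
\]
For $l>j$ we use this with $\beta=0$. For $l\le j$ we combine it with the Bramble--Hilbert inequality $\|(I-P_j)f\|\le C2^{-j(r+1)}\sum_{|\beta|=r+1}\|\partial^\beta f\|$, valid for $f$ smooth on each cube of level $j$. The constant kernel is annihilated by $I-P_j$, and $\alpha<r+1$. Therefore
\[
\|(I-P_j)G\|_\op\le C\sum_{l\le j}2^{-j(r+1)}2^{l(r+1-\alpha)}+C\sum_{l>j}2^{-l\alpha}\le C2^{-j\alpha}.\qedhere
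\]
\end{proof}

To avoid a logarithmic loss we use the following inequality of \citet[Section 2.3.2]{bvh}. Let $\Sigma$ be a sum of independent, centered, real symmetric $J\times J$ matrices, each of norm at most $\bar R$, where $J\ge2$. Put $\sigma^2=\|\E\Sigma^2\|_\op$ and $v^2=\sup_{\|A\|_\HS\le1}\E\{\mathrm{tr}(A\Sigma)\}^2$, where $\|\cdot\|_\HS$ is the Frobenius norm. For $x\ge0$, with probability at least $1-2Je^{-x}$,
\begin{equation}\label{eq:bvh}
\|\Sigma\|_\op\le2\sigma+C\bigl\{(v\sigma)^{1/2}(\log J)^{3/4}+vx^{1/2}+\bar R^{1/3}\sigma^{2/3}x^{2/3}+\bar Rx\bigr\},
\end{equation}
with a universal constant $C$. This is their sharp concentration theorem combined with the bounds $\|X_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$ in their notation.

\begin{proposition}\label{prop:est}
$\E\|\hat g-g\|^2+\E\|\hat K-K\|_\op^2\le C\delta^2$.
\end{proposition}

\begin{proof}
{\it The Gram matrix.} The matrix $M=\int\phi\phi^\top d\nu$ has its spectrum in $[L^{-1},L]$. The matrices $M$, $\hat M$ and $\tilde M$ are block diagonal, with one block of fixed size for each cube $Q$. Clipping eigenvalues is the Frobenius projection onto a convex set that contains $M_Q$. So \eqref{eq:one} gives $\E\|\tilde M_Q-M_Q\|_\HS^2\le\E\|\hat M_Q-M_Q\|_\HS^2\le CJ/n$.

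Let $A$ be a nonrandom matrix or vector, and let $A'_Q$ be the row blocks of $M^{-1}A$. Since $\tilde M^{-1}-M^{-1}=\tilde M^{-1}(M-\tilde M)M^{-1}$,
\begin{equation}\label{eq:gram}
\E\|(\tilde M^{-1}-M^{-1})A\|_\HS^2\le L^2\sum_Q\E\|\tilde M_Q-M_Q\|_\HS^2\|A'_Q\|_\HS^2\le C\delta^2\|A\|_\HS^2 .
\end{equation}
Let $P^\nu$ be the $L^2(\nu)$ projection onto $\mathbb V_j$. By (A1), $\|P^\nu\|_\op\le L$ and $\|(I-P^\nu)f\|\le L\|(I-P_j)f\|$.

{\it The cross-covariance.} Put $u_i=\sum_{x\in\Phi_i}\phi(x)$, so that $|u_i|^2\le CJN_i^2$. By \eqref{eq:moments} and (A4), $\E\{(Y_i-\E Y)u_i\}=\int\phi g\,d\nu=:c_g$. Also
\[
\hat c-c_g=\frac1{n_1}\sum_{i\in\cD_1}\{(Y_i-\E Y)u_i-c_g\}-(\bar Y-\E Y)\bar u .
\]
We have $\E\{(Y-\E Y)^2N^2\}\le C$ and $\E\{(\bar Y-\E Y)^2\bar N^2\}\le C/n$. For the errors this follows by conditioning on all $(X_i,\Phi_i)$. For the Gaussian terms $\langle b,\Xi_i\rangle$ it follows from Cauchy--Schwarz and \eqref{eq:tails}. Hence $\E|\hat c-c_g|^2\le CJ/n$. Since $P^\nu g=\phi^\top M^{-1}c_g$, \eqref{eq:gram} gives $\E\|\hat g-P^\nu g\|^2\le C\delta^2$. Finally, $\|g-P^\nu g\|\le C\delta$ by (A3).

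{\it The matrix of pairs.} Let $S_i=\sum_{x\ne y\in\Phi_i}\phi(x)\phi(y)^\top$. Then $\|S_i\|_\op\le CJN_i^2$ and
\[
S:=\E S_i=\iint\phi(s)\phi(t)^\top G(s,t)\,\nu(ds)\nu(dt),\qquad\|S\|_\HS\le C .
\]
Put $S_i^\circ=S_i1\{N_i\le\delta^{-1/4}\}$. By \eqref{eq:tails} with $q$ large, $\|S-\E S_i^\circ\|_\op\le C/n$, and $S_i=S_i^\circ$ for all $i$ with probability at least $1-C/n$.

Apply \eqref{eq:bvh} to $\Sigma=n_1^{-1}\sum_{i\in\cD_1}(S_i^\circ-\E S_i^\circ)$, with $x=2\log n$. We may take $\bar R\le C\delta^{3/2}$. Inequality \eqref{eq:two}, applied to the kernels $\phi(s)^\top A\phi(t)$, gives $v^2\le C/n$. For a unit vector $y$, each coordinate of $\Sigma y$ has variance at most $v^2$, so $\sigma^2\le Jv^2\le C\delta^2$. Both $J$ and $1/\delta$ grow as powers of $n$, so every term in \eqref{eq:bvh} is at most $C\delta$. Thus $\|\hat S-S\|_\op\le C\delta$ on an event $\Omega$ of probability at least $1-C/n$.

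{\it The covariance.} The kernel $\phi(s)^\top M^{-1}SM^{-1}\phi(t)$ represents the operator $P^\nu G(P^\nu)^*$. By Proposition~\ref{prop:link}(iii), its distance from $G$ is at most $(1+L)\|(I-P^\nu)G\|_\op\le C\delta$. Moreover,
\[
\|\tilde M^{-1}\hat S\tilde M^{-1}-M^{-1}SM^{-1}\|_\op\le L^2\|\hat S-S\|_\op+2L\|(\tilde M^{-1}-M^{-1})S\|_\HS .
\]
With \eqref{eq:gram}, this gives $\E(\|\hat G-G\|_\op^21_\Omega)\le C\delta^2$. By \eqref{eq:Khat} and Proposition~\ref{prop:link}(i)--(ii),
\[
\|\hat K-K\|_\op\le2\|\log\tilde G-\log G\|_\op\le C\|\tilde G-G\|_\op\le2C\|\hat G-G\|_\op .
\]
Outside $\Omega$ we use $\|\hat K-K\|_\op\le2L$.
\end{proof}

\subsection*{II. Convergence rate of $\hat K\hat b_p$ to $g$}

Put $\cE=\delta+\|\hat g-g\|+\|\hat K-K\|_\op$. By Proposition~\ref{prop:est}, $\E\cE^2\le C\delta^2$.

\begin{proposition}\label{prop:pls}
If $p\ge2\lceil n^{1/9}\rceil$ and $R\ge3L$, then $\|\hat K\hat b_p-g\|\le C\cE$.
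\end{proposition}

\begin{proof}
We construct a feasible point of \eqref{eq:bhat} with a small residual. As is usual for conjugate gradients \citep{hanke}, we use a polynomial that vanishes at the large eigenvalues and is of Chebyshev type on the rest of the spectrum.

Let $k=\lceil n^{1/9}\rceil$. Since $(2\alpha+d)(\alpha+2d)\ge9\alpha d$, we have $k^{-2-\alpha/d}\le\delta$. The rank of $P_lK$ is at most $C2^{ld}$, so (A3) gives $\theta_{k+1}\le C_0k^{-\alpha/d}$. Put $\theta_*=C_0k^{-\alpha/d}+k^2\cE$, so that $\cE\le\theta_*/k^2\le C\cE$. By Weyl's inequality, at most $k$ eigenvalues $\hat\theta_i$ of $\hat K$ exceed $\theta_*$.

Let $F_k$ be the polynomial of degree $k-1$ defined by $F_k(\sin^2u)=\{\sin(ku)/(k\sin u)\}^2$. Then $F_k(0)=1$, and on $[0,1]$ we have $0\le F_k\le1$ and $yF_k(y)\le k^{-2}$. Markov's inequality for the derivative of a polynomial gives $1-F_k(y)\le k^2y$ there. Define
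\[
\pi(x)=F_k(x/\theta_*)\prod_{\hat\theta_i>\theta_*}(1-x/\hat\theta_i),\qquad\chi(x)=\frac{1-\pi(x)}x .
\]
The polynomial $\chi$ has degree at most $2k-2$. On the spectrum of $\hat K$,
\[
0\le\pi\le1,\qquad x\pi(x)\le\theta_*/k^2\le C\cE,\qquad0\le\chi\le(k^2+k)/\theta_*\le2/\cE .
\]
Let $\beta=\chi(\hat K)\hat g\in\mathbb H_p$. Write $\hat g=\hat Kb+\xi$, where $\|\xi\|\le L\cE$. Then
\[
\|\beta\|\le\|\{I-\pi(\hat K)\}b\|+2\|\xi\|/\cE\le3L,\qquad
\|\hat K\beta-\hat g\|=\|\pi(\hat K)(\hat Kb+\xi)\|\le C\cE .
\]
Thus $\beta$ is feasible, and $\|\hat K\hat b_p-\hat g\|\le C\cE$. Since $\|\hat g-g\|\le\cE$, the claim follows.
\end{proof}

\subsection*{III. Bounds on the posterior}

It suffices to prove Propositions~\ref{prop:post}--\ref{prop:nu} when the covariances used in \eqref{eq:posterior} have finite rank, with constants that do not depend on the rank. To see this, let $K'\in\cK$. Its Mercer truncations $K'_k$ lie in $\cK$, because $K'-K'_k$ is a covariance, and they converge to $K'$ uniformly. Realize the corresponding processes as partial sums of one Karhunen--Lo\`eve series. Then $\Xi_k(t)\to\Xi(t)$ and $W_k(t)\to W(t)$ in every $L^q$, uniformly in $t$. Fix $\Phi$ and $\nu'$. The exponential factor in \eqref{eq:posterior} is at most one, and the denominator has a positive limit. So the posterior means of $\Xi_k(t)$ and $W_k(t)^q$ converge, boundedly in $t$, and $Z$ converges for bounded $f$. Pointwise statements therefore pass to the limit, and bounds on expectations do so by Fatou's lemma.

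In finite rank, $\Xi(t)=z\cdot\mathbf e(t)$ for a standard normal vector $z$. The posterior density of $z$ is proportional to $e^{-U(z)}$, where
\[
U(z)=\frac{|z|^2}2-\sum_{x\in\Phi}z\cdot\mathbf e(x)+\int e^{z\cdot\mathbf e(t)-|\mathbf e(t)|^2/2}\,\nu'(dt),\qquad\nabla^2U\succeq I .
\]
A probability measure $\Pi$ with such a potential satisfies the Bakry--\'Emery logarithmic Sobolev inequality. We use two consequences \citep{bgl,ov}. For every vector $y$,
\begin{equation}\label{eq:herbst}
\Pi(e^{y\cdot z})\le e^{y\cdot\Pi(z)+|y|^2/2}.
\end{equation}
For every probability measure $\Pi'$ with a smooth positive density and a finite second moment, the quadratic Wasserstein distance satisfies
\begin{equation}\label{eq:transport}
\mathcal W_2^2(\Pi',\Pi)\le\int\bigl|\nabla\log(d\Pi'/d\Pi)\bigr|^2\,d\Pi' .
\end{equation}

\begin{proposition}\label{prop:post}
Let $K'\in\cK$, let $\nu'$ be a finite measure, and let $\Phi$ be any finite pattern. Under $(K',\nu')$:
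\begin{itemize}
\item[(i)] $\Pi_\Phi\{\Xi(t)\}=Z_{K',\nu'}(K'(t,\cdot);\Phi)$;
\item[(ii)] $\Pi_\Phi\{W(t)^q\}\le e^{q^2L/2}w(t)^q$ for $q\ge1$;
\item[(iii)] if $\nu'=\nu$, then $\|w\|_\infty\le C(1+|\Phi|)^{2+d/\gamma}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\zeta=\Pi_\Phi(z)$ and $u(t)=\zeta\cdot\mathbf e(t)$. Integration by parts gives $\Pi_\Phi(\nabla U)=0$, that is,
\begin{equation}\label{eq:score}
\zeta=\sum_{x\in\Phi}\mathbf e(x)-\int\mathbf e\,w\,d\nu' .
\end{equation}
The scalar product with $\mathbf e(t)$ proves (i). By \eqref{eq:herbst} and Jensen's inequality,
\[
\Pi_\Phi\{W(t)^q\}\le e^{q^2L/2}\exp[q\,\Pi_\Phi\{\log W(t)\}]\le e^{q^2L/2}w(t)^q,
\]
which is (ii). The same two inequalities give $e^{u-L/2}\le w\le e^u$.

For (iii), let $k=|\Phi|$ and take the scalar product of \eqref{eq:score} with $\zeta$. Where $u<0$ we have $-uw\le|u|e^u\le1$. Hence
\[
|\zeta|^2+\int u_+w\,d\nu\le k\sqrt L\,|\zeta|+L .
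\]
It follows that $|\zeta|\le C(1+k)$. Since $w\le e+u_+w$, it also follows that $\int w\,d\nu\le C(1+k)^2$.

By \eqref{eq:feature}, $|u(s)-u(t)|\le1$ whenever $|s-t|\le\{C(1+k)\}^{-1/\gamma}$. For such $s$ we have $w(s)\ge e^{-1-L/2}w(t)$. By (A1), these $s$ form a set of $\nu$-measure at least $(1+k)^{-d/\gamma}/C$. Integrating $w$ over this set proves (iii).
\end{proof}

Integrating (i) against $b$ and against $\hat b_p$ gives \eqref{eq:bayes}. Also, (iii), \eqref{eq:tails} and \eqref{eq:one} show that, for every $K'\in\cK$ and bounded $f$,
\begin{equation}\label{eq:Zf}
\E Z_{K',\nu}(f;\Phi_0)^2\le C\|f\|^2 .
\end{equation}

\subsection*{IV. Stability in the covariance}

In the next proposition $\Phi_0$ follows the true model, whose covariance need not be $K_0$ or $K_1$.

\begin{proposition}\label{prop:K}
For $K_0,K_1\in\cK$ and bounded $f$,
\[
\E\{Z_{K_1,\nu}(f;\Phi_0)-Z_{K_0,\nu}(f;\Phi_0)\}^2\le C\|f\|_\infty^2\|K_1-K_0\|_\op^2 .
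\]
\end{proposition}

\begin{proof}
Assume that $\|f\|_\infty\le1$. Let $D=K_1-K_0$ and $K_u=K_0+uD\in\cK$. All posterior expectations below are under $(K_u,\nu)$, and $V=\rho W$. By Proposition~\ref{prop:post}(ii)--(iii),
\begin{equation}\label{eq:V}
\Pi_\Phi(\|V\|^4)\le B(|\Phi|)\qquad\text{for all }\Phi\text{ and }0\le u\le1 .
\end{equation}

{\it The derivative of the marginal likelihood.} Let $\Lambda_\Phi=\prod_{x\in\Phi}W(x)e^{-\int V}$ and $\ell_u(\Phi)=\E_{K_u}\Lambda_\Phi$. We use Gaussian interpolation as in \citet{kahane}. Write $\Xi=\sqrt{1-u}\,\Xi^{(0)}+\sqrt u\,\Xi^{(1)}$, where the two processes are independent with covariances $K_0$ and $K_1$. Let $\tau$ be the signed measure $\sum_{x\in\Phi}\delta_x-V(t)\,dt$.

The first derivative of $\Lambda_\Phi$ with respect to $\Xi$ is $\Lambda_\Phi\tau$. Its second derivative in directions $h_1,h_2$ is $\Lambda_\Phi(\int h_1\,d\tau\int h_2\,d\tau-\int h_1h_2V)$. These grow at most exponentially in the finitely many Gaussian coordinates. Gaussian integration by parts therefore gives, for $0<u<1$,
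\[
\ell_u'(\Phi)=\frac12\E_{K_u}\Bigl[\Lambda_\Phi\Bigl\{\iint D\,d\tau\,d\tau-\int D(t,t)V(t)\,dt-\int D(t,t)\,\tau(dt)\Bigr\}\Bigr].
\]
The last term comes from the factor $e^{-K_u(t,t)/2}$ in $W$. The diagonal terms cancel, and we obtain $\ell_u'(\Phi)=\E_{K_u}(\Lambda_\Phi\Gamma_\Phi)$, where
\[
\Gamma_\Phi=\frac12\sum_{x\ne y\in\Phi}D(x,y)-\sum_{x\in\Phi}(DV)(x)+\frac12\langle V,DV\rangle .
\]

{\it The derivative of $Z$.} We have $w(t)=\ell_u(\Phi+t)/\ell_u(\Phi)$ and
\[
\Gamma_{\Phi+t}=\Gamma_\Phi+\sum_{x\in\Phi}D(x,t)-(DV)(t).
\]
Hence $\partial_uw(t)=\Pi_\Phi\{W(t)\Gamma_{\Phi+t}\}-w(t)\Pi_\Phi(\Gamma_\Phi)$, which is bounded in $(u,t)$ for fixed $\Phi$. Put $H=\langle f,V\rangle$ and $H^\circ=H-\Pi_\Phi(H)$. Integration against $f\,d\nu$ gives
\[
-\partial_uZ_{K_u,\nu}(f;\Phi)=\Pi_\Phi\Bigl[H^\circ\Gamma_\Phi+\sum_{x\in\Phi}\{D(fV)\}(x)-\langle fV,DV\rangle\Bigr].
\]
The sum over pairs in $\Gamma_\Phi$ is not controlled by $\|D\|_\op$. However, it is constant under $\Pi_\Phi$ and $\Pi_\Phi(H^\circ)=0$, so it drops out. We are left with $-\partial_uZ=A_\Phi+\sum_{x\in\Phi}A_{\Phi,x}$, where
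\[
A_\Phi=\Pi_\Phi\bigl[\tfrac12H^\circ\langle V,DV\rangle-\langle fV,DV\rangle\bigr],\qquad
A_{\Phi,x}=\Pi_\Phi\bigl[\{D(fV)\}(x)-H^\circ(DV)(x)\bigr].
\]
Since $|H|\le\|V\|$, \eqref{eq:V} gives $|A_\Phi|\le B(|\Phi|)\|D\|_\op$.

{\it The sum over events.} The posterior in $A_{\Phi,x}$ depends on the point $x$ at which $DV$ is evaluated. To remove this dependence, let $\Psi=\Phi-x$. By \eqref{eq:posterior}, Cauchy--Schwarz and Proposition~\ref{prop:post}(ii), every $F$ satisfies
\[
\Pi_\Phi(F)^2=\frac{\Pi_\Psi\{FW(x)\}^2}{\Pi_\Psi\{W(x)\}^2}\le e^{2L}\,\Pi_\Psi(F^2).
\]
Also, $\Pi_\Phi(H)^2\le B(|\Psi|)$ by \eqref{eq:V}. Thus $A_{\Phi,x}^2\le C\,\Upsilon(x,\Psi)$, where
\[
\Upsilon(x,\Psi)=\Pi_\Psi\bigl[\{D(fV)\}(x)^2+\{\|V\|^2+B(|\Psi|)\}(DV)(x)^2\bigr].
\]
For fixed $\Psi$, Fubini's theorem and \eqref{eq:V} give $\int\Upsilon(x,\Psi)\,dx\le B(|\Psi|)\|D\|_\op^2$. By Cauchy--Schwarz, \eqref{eq:mecke} and \eqref{eq:tails},
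\begin{align*}
\E\Bigl(\sum_{x\in\Phi_0}A_{\Phi_0,x}\Bigr)^2
&\le C\,\E\Bigl[N_0\sum_{x\in\Phi_0}\Upsilon(x,\Phi_0-x)\Bigr]
=C\,\E\Bigl[(N_0+1)\int\Upsilon(x,\Phi_0)\lambda_0(x)\,dx\Bigr]\\
&\le\|D\|_\op^2\,\E\{B(N_0)\|\lambda_0\|_\infty\}\le C\|D\|_\op^2,
\end{align*}
where $\lambda_0=e^{X_0}$. Therefore $\E\{\partial_uZ_{K_u,\nu}(f;\Phi_0)\}^2\le C\|D\|_\op^2$ for every $u\in(0,1)$. Integration over $u$ completes the proof.
\end{proof}

\subsection*{V. Stability in the mean measure}

\begin{proposition}\label{prop:nu}
For nonrandom $K'\in\cK$ and bounded $f$,
\[
\E\min\bigl[\{Z_{K',\hat\nu}(f;\Phi_0)-Z_{K',\nu}(f;\Phi_0)\}^2,\,4T^2\bigr]\le C(\|f\|^2+T^2)/n .
\]
\end{proposition}

\begin{proof}
Condition on $\Phi_0$, which is independent of $\hat\nu$. Let $\Pi$ and $\hat\Pi$ be the posterior laws of $z$ under $(K',\nu)$ and $(K',\hat\nu)$, and let $w$ and $\hat w$ be the corresponding means of $W$. Up to an additive constant, $\log(d\Pi/d\hat\Pi)=\int W\,d(\hat\nu-\nu)$. Apply \eqref{eq:transport} with $\hat\Pi$ as the reference measure:
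\[
\mathcal W_2^2(\Pi,\hat\Pi)\le\Delta^2:=\Pi\Bigl(\Bigl|\int\mathbf e\,W\,d(\hat\nu-\nu)\Bigr|^2\Bigr).
\]
The measure $\Pi$ does not depend on $\hat\nu$. So Fubini's theorem, \eqref{eq:emp} and Proposition~\ref{prop:post} give $\E(\Delta^2\mid\Phi_0)\le B(N_0)/n$.

Take an optimal coupling $(z,\hat z)$ of $\Pi$ and $\hat\Pi$, and let $W,\hat W$ be the corresponding processes. Then $|W(t)-\hat W(t)|\le\sqrt L\,|z-\hat z|\{W(t)+\hat W(t)\}$. Cauchy--Schwarz and Proposition~\ref{prop:post}(ii) give
\[
|w-\hat w|\le C_1\Delta(w+\hat w),\qquad C_1=\sqrt Le^L .
\]
On the event $C_1\Delta\le1/2$ it follows that $\hat w\le3w$ and $|w-\hat w|\le4C_1\Delta w\le2w$. On this event,
\begin{align*}
|Z_{K',\hat\nu}(f;\Phi_0)-Z_{K',\nu}(f;\Phi_0)|
&\le\Bigl|\int fw\,d(\hat\nu-\nu)\Bigr|+4C_1\Delta\int|f|w\,d\hat\nu\\
&\le\Bigl|\int fw\,d(\hat\nu-\nu)\Bigr|+2\Bigl|\int|f|w\,d(\hat\nu-\nu)\Bigr|+4C_1\Delta\int|f|w\,d\nu .
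\end{align*}
By \eqref{eq:emp} and Proposition~\ref{prop:post}(iii), the last expression has conditional second moment at most $B(N_0)\|f\|^2/n$. The complementary event has conditional probability at most $B(N_0)/n$, and there we use the bound $4T^2$. Now average over $\Phi_0$ and apply \eqref{eq:tails}.
\end{proof}

\subsection*{VI. Convergence rates of the predictors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\hat g_p=\hat K\hat b_p$. This is a bounded function determined by $\cD_1$, and $\E\|\hat g_p-g\|^2\le C\delta^2$ by Propositions~\ref{prop:est} and~\ref{prop:pls}. We omit $\Phi_0$ from the notation. By \eqref{eq:bayes}, and because $[\cdot]_T$ is a contraction,
\begin{align*}
|\hat Y_0-m(\Phi_0)|\le{}&|\bar Y-\E Y|+\min\bigl\{|Z_{\hat K,\hat\nu}(\hat g_p)-Z_{\hat K,\nu}(\hat g_p)|,2T\bigr\}+|Z_{\hat K,\nu}(\hat g_p-g)|\\
&+|Z_{\hat K,\nu}(g)-Z_{K,\nu}(g)|+(|Z_{K,\nu}(g)|-T)_+ .
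\end{align*}
The first term has second moment at most $C/n$. For the next three, condition on $\cD_1$ and apply, in order, Proposition~\ref{prop:nu}, inequality \eqref{eq:Zf}, and Proposition~\ref{prop:K} with $\|g\|_\infty\le L^2$. For the last term, note that $Z_{K,\nu}(g)=\E(\langle b,\Xi_0\rangle\mid\Phi_0)$, where $\langle b,\Xi_0\rangle$ is centered normal with variance at most $L^3$. By Jensen's inequality, the second moment of this term is at most $\E(|\langle b,\Xi_0\rangle|-T)_+^2\le C/n$. Altogether,
\[
\cR(\hat Y_0)\le C\bigl(\E\|\hat g_p-g\|^2+\E\|\hat K-K\|_\op^2+T^2/n\bigr)\le C\delta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $k=\lceil\max(r,1/\gamma,L)\rceil$. Then $\cP\subset\cP(k,\alpha,1/k,k)$. By part (a), for large $n$ one of the candidates has excess risk at most $C\delta^2$.

Condition on $\cD_1\cup\cD_2$, and denote the candidates by $f_l(\Phi)$. There are at most $CT^2$ of them. Let $\cR_l$ be their conditional excess risks, and let $f_*$ have the smallest one, $\cR_*$. The loss difference $\xi_l=(Y-f_l)^2-(Y-f_*)^2$ has mean $\cR_l-\cR_*$, and
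\[
|\xi_l|\le2|f_l-f_*|\bigl(|\epsilon|+|\langle b,\Xi\rangle|+T+|\bar Y-\E Y|\bigr).
\]
We have $\E(f_l-f_*)^2\le4\cR_l$ and $|f_l-f_*|\le2T$. Use (A4), and split according to whether $|\langle b,\Xi\rangle|\le T$. This gives
\[
\E\xi_l^2\le A(\cR_l+1/n),\qquad A=C\{T^2+(\bar Y-\E Y)^2\}.
\]
Let $\hat\xi_l$ be the average of $\xi_l$ over $\cD_3$, and put $\Theta=\max_l(\hat\xi_l-\E\xi_l)^2/(\cR_l+1/n)$. Bounding the maximum by the sum gives $\E\Theta\le CT^2A/n$. The selected index $\hat l$ has $\hat\xi_{\hat l}\le0$, so
\[
\cR_{\hat l}-\cR_*\le\{\Theta(\cR_{\hat l}+1/n)\}^{1/2}\le(\Theta+\cR_{\hat l}+1/n)/2 .
\]
Thus $\cR_{\hat l}\le2\cR_*+\Theta+1/n$. Taking full expectations, $\cR(\hat Y_0^{\rm ad})\le C\delta^2+CT^4/n\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}(a)]
For any estimator $\check b$, model \eqref{eq:model} gives
\[
Y_0-\hat Y_0^\lat=\epsilon_0+\langle b-\check b,\Xi_0\rangle-\bar\epsilon-\langle b-\check b,\bar\Xi\rangle .
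\]
Therefore
\begin{equation}\label{eq:latent}
\cR_\lat(\check b)=\E\langle\check b-b,K(\check b-b)\rangle+\E\bigl(\bar\epsilon+\langle b-\check b,\bar\Xi\rangle\bigr)^2 .
\end{equation}
When $R=3L$ we have $\|\hat b_p-b\|\le4L$, so the second term is at most $C/n$. By Proposition~\ref{prop:pls},
\[
\|K(\hat b_p-b)\|\le3L\|\hat K-K\|_\op+\|\hat K\hat b_p-g\|\le C\cE .
\]
The first term is thus at most $C\,\E\cE\le C\delta$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We use Assouad's lemma \citep[Section 2.7]{tsy} in the following form. Suppose that the law of the sample is indexed by $\omega\in\{-1,1\}^k$, and that the Kullback--Leibler divergence is at most $1/2$ between indices that differ in one coordinate. Then, for any estimator of $\omega$, the expected number of wrong coordinates is at least $k/4$ for some $\omega$.

By Taylor's theorem, the divergence between Poisson processes with intensities $e^{f_1}$ and $e^{f_2}$ satisfies
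\begin{equation}\label{eq:kl}
\int\{e^{f_1}(f_1-f_2)-e^{f_1}+e^{f_2}\}\le\frac12\int(f_1-f_2)^2e^{\max(f_1,f_2)} .
\end{equation}

Let $h=2^{-j}$, with $j$ as in Theorem~\ref{thm:main}(a). Then $nh^{2\alpha+d}\le1$ and $h^\alpha\asymp\delta$. Fix a smooth function $\psi$, supported in the interior of $\I$, that has $\|\psi\|=1$ and is odd under $t_1\mapsto1-t_1$. For each of the $h^{-d}$ cubes $Q$ of side $h$, with lower corner $t_Q$, let $\psi_Q(t)=h^{-d/2}\psi\{(t-t_Q)/h\}$. For $f$ in the span of the $\psi_Q$, the Bramble--Hilbert inequality gives
\begin{equation}\label{eq:bump}
\|(I-P_l)f\|\le C\min\{1,(2^{-l}/h)^{r+1}\}\|f\|\le C(2^{-l}/h)^\alpha\|f\| .
\end{equation}
Below, $\eta>0$ is a sufficiently small constant, and $\epsilon$ is standard normal and independent of $(X,\Phi)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $z$ be standard normal, and put
\[
v_\omega=\frac12+\eta h^{\alpha+d/2}\sum_Q\omega_Q\psi_Q,\qquad X=zv_\omega,\qquad a=0,\qquad b=1 .
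\]
Since $\int\psi=0$, we have $Y=z/2+\epsilon$. For small $\eta$ we have $0\le v_\omega\le1$, so $\rho=e^{v_\omega^2/2}$ satisfies (A1). Since $\gamma\le\min(\alpha,1)$,
\[
|v_\omega(s)-v_\omega(t)|\le C\eta h^\alpha\min(1,|s-t|/h)\le C\eta|s-t|^\gamma,
\]
which gives (A2). Since $K(s,t)=v_\omega(s)v_\omega(t)$ and $\|v_\omega-1/2\|=\eta h^\alpha$, \eqref{eq:bump} gives (A3). So all these models belong to $\cP$.

Revealing $z$ can only increase the divergence. Given $z$, the response is independent of $\Phi$ and its law is free of $\omega$. By \eqref{eq:kl}, the divergence between the samples under neighboring indices is at most
\[
2n\eta^2h^{2\alpha+d}\,\E(z^2e^{|z|})\le1/2 .
\]

We separate the optimal predictors on patterns with one event. Because $\psi$ is odd, $\Lambda(z)=\int e^{zv_\omega}$ does not depend on $\omega$. The pattern $\{x\}$ has density $\E e^{zv_\omega(x)-\Lambda(z)}$ in $x$. Restricting to $|z|\le1$ shows that $\E e^{zy-\Lambda(z)}\ge c_0$ for all $y\in[0,1]$, with an absolute constant $c_0>0$. Further,
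\[
m_\omega(\{x\})=\tfrac12F\{v_\omega(x)\},\qquad F(y)=\frac{\E\{ze^{zy-\Lambda(z)}\}}{\E e^{zy-\Lambda(z)}} .
\]
The derivative $F'(y)$ is the variance of the tilted law of $z$. For $y\in[0,1]$ this law has a density bounded by $1/c_0$, so $F'(y)\ge c_1:=c_0^2/12$.

The restriction of $x\mapsto m_\omega(\{x\})$ to $Q$ depends only on $\omega_Q$, and its two versions are at least $c_1\eta h^{\alpha+d/2}$ apart in $L^2(Q)$. Given a predictor, let $\hat\omega_Q$ index the version nearer to its values on one-point patterns in $Q$. Each wrong coordinate contributes at least $c_0c_1^2\eta^2h^{2\alpha+d}/4$ to the excess risk given the training data. Assouad's lemma now yields $\sup_\cP\cR(\check Y_0)\ge ch^{2\alpha}$, which is of order $\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}(b)]
Let $\theta=\eta h^\alpha$, and let the $z_Q$ be independent standard normal variables. Put
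\[
\Xi=\sqrt\theta\sum_Qz_Q\psi_Q,\qquad\rho=1,\qquad b_\omega=h^{d/2}\sum_Q\omega_Q\psi_Q,
\]
and choose $a$ so that $\E Y=0$. Then $\|b_\omega\|=1$, and (A3) follows from \eqref{eq:bump}. Since $\alpha\ge d+2\gamma$, we have $K(t,t)\le C\eta$ and
\[
\E\{\Xi(s)-\Xi(t)\}^2\le C\theta h^{-d}\min(1,|s-t|^2/h^2)\le C\eta|s-t|^{2\gamma}.
\]
So these models belong to $\cP$.

With $\varsigma^2=\theta h^d$, the response is $Y=\varsigma\sum_Q\omega_Qz_Q+\epsilon$. Consider two indices that differ only at $Q$. Reveal all $z_{Q'}$ with $Q'\ne Q$. These variables and the events outside $Q$ have the same law under both indices, and they are independent of $(z_Q,\epsilon,\Phi\cap Q)$. It therefore suffices to compare the laws of $(Y',\Phi\cap Q)$, where $Y'=\pm\varsigma z_Q+\epsilon$.

Under either sign, $Y'$ is $N(0,1+\varsigma^2)$. The variable $z_Q$ can be represented as
\[
z_\pm=\pm\frac{\varsigma Y'}{1+\varsigma^2}+z^\circ,
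\]
where $z^\circ$ is $N(0,1/(1+\varsigma^2))$ and independent of $Y'$. Reveal $z^\circ$ as well. Given $(Y',z^\circ)$, the events in $Q$ form a Poisson process with log-intensity $\sqrt\theta z_\pm\psi_Q-\theta\psi_Q^2/2$. Since $\sqrt\theta\|\psi_Q\|_\infty\le C$, inequality \eqref{eq:kl} bounds the divergence for one subject by
\[
C\theta\,\E\bigl\{(z_+-z_-)^2e^{C(|z_+|+|z_-|)}\bigr\}\le C\theta\varsigma^2=C\eta^2h^{2\alpha+d}.
\]
For small $\eta$, the divergence for the whole sample is thus at most $1/2$.

By \eqref{eq:latent},
\[
\cR_\lat(\check b)\ge\theta\,\E\sum_Q\bigl(\langle\check b,\psi_Q\rangle-h^{d/2}\omega_Q\bigr)^2 .
\]
Estimate $\omega_Q$ by the sign of $\langle\check b,\psi_Q\rangle$. Each wrong sign contributes at least $\theta h^d$. Assouad's lemma gives $\sup_\cP\cR_\lat(\check b)\ge\theta/4$, which is of order $\delta$.
\end{proof}

\end{document}
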